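# A Sharp Square-Root Law for Twin-Trained V2I Traffic Splitting and the Guidance Needed to Beat It

Claude

*Autonomous unpublished manuscript*

## Abstract

A traffic-splitting policy for Vehicle-to-Infrastructure (V2I) networks can be trained on a Digital Twin (DT) and then run by each vehicle on its own measurements. This paper determines how much latency such a policy must lose when the DT is slightly wrong. The model has a large vehicle population, fixed powers, and shared airtime at each base station. Each vehicle uses at most $K$ base stations, and the DT gives the distribution of link service times up to factors $e^{\pm\delta}$, with $\delta\ln K\le1$. For the worst DT, the best achievable ratio of the maximum latency to its optimum is $\exp(M_K\sqrt{2\delta}+O(\delta))$, uniformly in $K$, where $M_K$ is the expected maximum of $K$ independent standard Gaussians. A planner that sees the real network can reduce this ratio by broadcasting guidance. With shared randomness and many base stations, reaching ratio $e^\varepsilon$ takes $\log_2X+O(\log\log X)$ bits per base station, where $X=2\delta M_K^2/\varepsilon^2$, provided $X\ge4$ and $\varepsilon\ge\delta\ln K$. For airtime-weighted total latency, the optimal unguided log-ratio is $\Theta((\delta\ln K)^{2/3})$. As $\delta\ln K\to0$, there are DTs on which no single policy attains both unguided orders.

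## I. Introduction

Wireless DTs allow a 6G controller to be trained away from the live network. Cao et al. [1] apply this idea to V2I systems in which each vehicle splits its traffic over a few Micro Base Stations (MBSs). Their Stage I minimizes the worst latency of a model exchange, and their Stage II minimizes aggregate service latency. A Large Language Model (LLM) with a global view guides training, the vehicles act on local observations, and policies are carried from one stage to the other.

Robustness to an imperfect DT is left open in [1]. The difficulty is that all vehicles react to the same model error. A policy that strongly prefers fast links floods any MBS that is slightly faster than predicted. A policy that reacts weakly wastes airtime on slow links. We find the best compromise over all policies, and then the amount of guidance needed to improve on it.

### A. Related Work

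The gap between DT training and deployment has been measured on a 5G testbed [2]. Analytical bounds such as that of [3] assume small errors in the transitions and rewards of a decision process. Here the sensitivity of the reward to link errors depends on the policy and is itself being optimized.

In load balancing, one learned weight per machine supports near-optimal local decisions for restricted assignment [4] and unrelated machines [5]. These works also analyze errors in the weights, and [6] analyzes changes in the numbers of jobs of each type. We perturb the service times on which the policy acts, and our lower bounds cover arbitrary policies.

The closest result to our first theorem is the approximation–smoothness tradeoff for soft-max functions of Epasto et al. [7]. It suggests the order $\sqrt{\delta\ln K}$. However, it determines a worst-case Lipschitz constant up to constant factors, rather than the latency of a policy tailored to a network.

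Our guidance model is the coordination complexity of Cummings et al. [8], with a DT added as side information. For matching $n$ agents to $B$ resource types, they prove bounds of $\Omega(B)$ and $O(B\log n)$ bits using regularized prices. For traffic splitting, we obtain the leading constant and the dependence on the DT error.

The proofs borrow perturbed-leader rules [9], the semigroup approach to Stein's equation [10], the size-bias property of the log-normal law [11], selection from a shared random list [12], and the van Trees argument [13].

### B. Motivation and Contributions

An operator needs to know how accurate a DT must be, and how much global guidance can compensate for its errors. Under the model of Sec. II, with $\delta\ln K\le1$, the contributions are as follows.

- We determine the worst-case Stage-I loss, $M_K\sqrt{2\delta}$, to within the order of the DT error itself. An explicit splitting rule with one price per MBS attains it.
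- For target losses between $\delta\ln K$ and $\frac12M_K\sqrt{2\delta}$, we determine the guidance rate of large networks to leading order. To that order, *one bit per MBS is worth the same as halving the DT error*.
- We show that Stage II has exponent $2/3$ instead of $1/2$, and we quantify the cost of running one unchanged policy in both stages.

Sec. II formulates the problems, Sec. III states the results, Sec. IV evaluates the bounds, and Sec. V concludes. Proofs are in the Appendix.

## II. Dual-Stage Robustness Problem Formulation

### A. Network and DT Model

There are $B$ MBSs. The *local state* of a vehicle is a vector $p\in(0,\infty]^B$ with between $1$ and $K$ finite entries, where $K\ge2$. The finite entries form its association set, and $p_b$ is the time MBS $b$ would need to serve its whole payload. Sums and minima over a vehicle's links run over this set.

- *Assumption 1 (large population):* A network is a probability distribution $\nu$ of local states with $\mathbb E_\nu\sum_bp_b<\infty$.
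- *Assumption 2 (local execution):* A policy is a measurable map $\rho$ from local states to probability vectors on the association set.
- *Assumption 3 (shared airtime):* MBS $b$ completes its traffic at time $\ell_b(\rho,\nu)=\mathbb E_\nu[p_b\rho_b(p)]$.
- *Assumption 4 (DT error):* The DT is a network $\hat\nu$. The real network $\nu$ is *$\delta$-close* to it: one can couple $p\sim\nu$ and $\hat p\sim\hat\nu$ so that they have the same association set and $|\ln p_b-\ln\hat p_b|\le\delta$ on it.

The two objectives are the maximum latency and the airtime-weighted total latency,
$$J_1=\max_b\ell_b,\qquad J_2=\sum_b\ell_b^2 .$$
Let $J_j^*(\nu)=\inf_\rho J_j(\rho,\nu)$. Averaging a policy over the coupling gives
$$|\ln J_j^*(\nu)-\ln J_j^*(\hat\nu)|\le j\delta,\qquad j=1,2. \tag{1}$$

**Remark 1.** In [1], vehicles interact through uplink interference and also choose their powers. We fix the powers and use the airtime load model that is standard in user association [14]. The DT describes a distribution, as is natural when channels are redrawn after training. If instead each vehicle knew its own DT entry $\hat p$, following the DT's optimal plan would lose at most a factor $e^{2\delta}$ in Stage I.

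### B. Unguided and Guided Control

**Problem 1 (Unguided loss).** A policy is designed from $\hat\nu$ and may use shared randomness. Its *Stage-$j$ loss* is $\sup_\nu\ln(\mathbb EJ_j(\rho,\nu)/J_j^*(\nu))$, over all $\delta$-close $\nu$. Find $\mathcal E_j(K,\delta)$, the supremum over $B$ and $\hat\nu$ of the infimum of this loss over policies.

**Problem 2 (Guidance rate).** A planner sees $\nu$ and broadcasts a prefix-free binary message. The vehicles use a policy determined by the message, the DT, and shared randomness. For every $\delta$-close $\nu$, it must satisfy $J_1\le e^\varepsilon J_1^*(\nu)$ almost surely. Find
$$R(K,\delta,\varepsilon)=\limsup_{B\to\infty}\frac1B\sup_{\hat\nu}\ \inf_{\text{schemes}}\ \sup_\nu\ \mathbb E[\text{message length}].$$

The planner is unrestricted, so lower bounds on $R$ apply to any LLM.

Throughout, $c$, $C$, and the constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. Write $\Delta=2\delta$ and $M=M_K$, and recall that $c\ln K\le M^2\le2\ln K$ and $M>1/2$. For $u\sim N(0,\sigma^2I_K)$, Jensen's inequality and the Gaussian bound $\mathbb Ee^{\sigma F}\le e^{\sigma\mathbb EF+\sigma^2/2}$ for 1-Lipschitz $F$ [15] give
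$$e^{-\sigma M}\le a_\sigma:=\mathbb E\min_be^{u_b}\le e^{-\sigma M+\sigma^2/2}. \tag{2}$$

## III. Optimal Splitting and Guidance

### A. Stage I Without Guidance

The splitting rule averages the choice of the cheapest link over a family of random perturbations. For $0<t\le2$ and $A>\ln t$, define
$$\begin{gathered}r=1-te^{-A},\qquad m=Ar,\qquad\mu=\min\{m,\tfrac12\},\\ w=\operatorname{sgn}(A)\sqrt{A^2-\mu^2},\qquad\xi=e^{-\mu}(e^A-t).\end{gathered}\tag{3}$$

**Lemma 1.** For each $t$, the maps $A\mapsto w$ and $A\mapsto\xi$ are increasing bijections onto $(\ln t,\infty)$ and $(0,\infty)$. Regard $\xi$ and $\mu$ as functions of $(t,w)$. Then:

(a) $\xi$ is locally Lipschitz, and $\partial_t\xi=-e^{-\mu}$ almost everywhere.

(b) $\xi\le\exp(t+\min\{w^2,|w|\})$.

(c) Let $W\sim N(0,\Delta)$, and let $D_t$ be the sub-probability density of $\ln\xi(t,W)$ on the event $W>\ln t$. For an absolute constant $C_0$ and $\omega(t)=\exp(-2\Delta-C_0\Delta^2/t^2)$,
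$$\omega(t)D_t(x+\Delta)\le e^{-\mu}D_t(x)\qquad\text{for all }x,$$
where $\mu$ is evaluated at the point with $\ln\xi=x$.

*Proof:* See Appendix A.

For $t<1$ and small $w$, we have $\xi\approx1-t+w\sqrt{1-(1-t)^2}$. This is the Gaussian interpolation used to solve Stein's equation. The nonlinear form (3) keeps the error uniform in $K$.

Let $k\le K$, let $W_1,\dots,W_k$ be independent $N(0,\Delta)$ variables, and put $Y=\min_be^{W_b}$. For $v\in(0,\infty)^k$, define
$$f_b(v)=\frac1\Omega\int_\Delta^2\omega(t)\Pr\Big[Y>t,\ b=\arg\min_cv_c\,\xi(t,W_c)\Big]dt, \tag{4}$$
where $\Omega=\int_\Delta^2\omega(t)\Pr[Y>t]\,dt$. Let $v^{(b)}$ denote $v$ with its $b$th entry multiplied by $e^{-\Delta}$.

**Lemma 2.** There is an absolute $\delta_0>0$ such that, if $\delta\le\delta_0$ and $\delta\ln K\le1$, then for all $v$,
$$\sum_bv_bf_b(v^{(b)})\le\alpha\min_bv_b,\qquad\alpha=e^{M\sqrt\Delta+C\Delta}. \tag{5}$$

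*Proof:* See Appendix B.

**Theorem 1.** Under Assumptions 1–4, if $\delta\ln K\le1$, then
$$M_K\sqrt{2\delta}-2\delta\ \le\ \mathcal E_1(K,\delta)\ \le\ M_K\sqrt{2\delta}+C\delta .$$
The lower bound holds for every $\delta>0$. For $\delta\le\delta_0$, the upper bound is attained by $\rho(p)=f((y_bp_b)_b)$, with prices $y_b$ computed from the DT.

*Proof:* See Appendix C.

### B. Stage I With Guidance

For $\theta\ge1$ and prices $y\in(0,\infty)^B$, let $\rho^y_b(p)\propto(y_bp_b)^{-\theta-1}$. This is the exponentiated proportional allocation of [5]. Define
$$S=\Big(\sum_b(y_bp_b)^{-\theta}\Big)^{-1/\theta},\qquad h(y)=\mathbb E_\nu S,\qquad g=\nabla h,$$
and define $\hat h,\hat g$ in the same way from $\hat\nu$.

**Lemma 3.** The function $h$ is concave and twice continuously differentiable, and:

(a) $y\cdot g=h\le y\cdot\ell(\rho,\nu)$ for every policy $\rho$.

(b) $\ell_b(\rho^y,\nu)\le K^{1/\theta}g_b(y)$.

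(c) $h$ and $\hat h$ agree within a factor $e^\delta$. The coordinates of $g$ and $\hat g$ agree within a factor $e^{5\theta\delta}$, as do $-\nabla^2h$ and $-\nabla^2\hat h$ in the semidefinite order.

*Proof:* See Appendix D.

**Theorem 2.** Under Assumptions 1–4:

(a) $R=0$ if $\varepsilon>\mathcal E_1(K,\delta)$, and $R\ge K^{-2}$ if $\varepsilon<M_K\sqrt{2\delta}-2\delta$.

(b) If $\varepsilon\ge\delta\ln K$ and $X:=2\delta M_K^2/\varepsilon^2\ge4$, then
$$\log_2X-3\log_2\log_2X-C\ \le\ R(K,\delta,\varepsilon)\ \le\ \log_2X+C .$$

*Proof:* See Appendix E.

**Remark 2.** The upper bounds allow a different error on every link. The lower bounds use only one calibration error per MBS. The planner in Theorem 2(b) searches an exponentially long list, and we make no claim about its running time.

### C. Stage II and Cross-Stage Reuse

**Theorem 3.** Under Assumptions 1–4:

(a) If $\delta\ln K\le1$, then $\mathcal E_2(K,\delta)=\Theta((\delta\ln K)^{2/3})$.

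(b) There is an absolute $\varepsilon_0>0$ such that, for $4\delta\le\varepsilon\le\varepsilon_0$, some DT has the following properties. One policy is optimal for both stages on the DT itself. Yet every policy with Stage-II loss at most $\varepsilon$ has Stage-I loss at least $\delta M_K^2/(8\varepsilon)$.

*Proof:* See Appendix F.

**Remark 3.** As $\delta\ln K\to0$, a Stage-II loss of order $(\delta\ln K)^{2/3}$ can therefore force a Stage-I loss of order at least $(\delta\ln K)^{1/3}$. This concerns reuse without modification. It does not rule out the warm start followed by retraining that is used in [1].

## IV. Performance Evaluation

Table I evaluates the lower bound of Theorem 1. For each entry, there is a log-normal DT on which every unguided policy suffers at least this excess latency in some $\delta$-close network.

**Table I. Unavoidable excess latency $e^{M_K\sqrt{2\delta}-2\delta}-1$, rounded down.**

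| DT error $\delta$ | $K=2$ | $K=3$ | $K=4$ | $K=8$ |
|---|---|---|---|---|
| 0.001 | 2.3% | 3.6% | 4.5% | 6.3% |
| 0.01 | 6.1% | 10.4% | 13.3% | 19.8% |
| 0.05 | 8.1% | 18.2% | 25.2% | 41.9% |

By (1), a DT with 1% error predicts the optimal latency to about 1%. With three links per vehicle, a policy trained on it can nevertheless be forced to lose more than 10%. For small $\varepsilon$, the largest DT error that guarantees unguided loss $\varepsilon$ is $(1+O(\varepsilon))\varepsilon^2/(2M_K^2)$.

## V. Conclusion

For large airtime-sharing networks with $\delta\ln K\le1$, we determined the worst-case Stage-I loss of twin-trained policies up to $O(\delta)$ and the Stage-II loss up to constant factors. We also determined the guidance rate to leading order for $\varepsilon\ge\delta\ln K$ and large $X$. The rate for smaller targets, an efficient planner, and joint power control remain open.

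## Appendix

### A. Proof of Lemma 1

Write $x=\ln\xi$, $\tau=1-r=te^{-A}$, and $\kappa=1+r-m$. Subscripts denote derivatives at fixed $t$. We have $r_A=\tau$ and $m_A=r+A\tau$. Since $m\le0$ for $A\le0$ and $m$ increases for $A>0$, the range of $A$ splits into a lower interval $\{m\le\frac12\}$ and an upper interval $\{m>\frac12\}$. On both, $(m-\mu)\,d\mu=0$, so the total differentials satisfy
$$w\,dw=A\,dA-\mu\,d\mu=m\Big(\frac{dA}r-d\mu\Big)=m\Big(dx+\frac{e^{-\mu}}\xi dt\Big). \tag{6}$$

On the lower interval, $w=A\sqrt{1-r^2}$ and $\kappa\ge\max\{\frac12,|m|\}$. Differentiation gives
$$x_A=\frac{\tau\kappa}r,\quad w_x=\frac r{\sqrt{1-r^2}},\quad r_x=\frac r\kappa,\quad m_x=\frac{r^2/\tau+m}\kappa. \tag{7}$$
On the upper interval,
$$x_A=\frac1r,\quad w_x=\frac mw,\quad r_x=r\tau,\quad m_x=r^2+m\tau. \tag{8}$$
Thus $x_A$ and $w_A$ are positive and locally bounded away from zero, and $w_x$ is continuous at the junction. As $A\downarrow\ln t$, we have $w\to\ln t$ and $\xi\to0$. Both tend to infinity with $A$. This proves the bijections and local Lipschitz continuity. Setting $dw=0$ in (6) gives (a).

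For (b), note that $\xi\le e^{A-\mu}$. On the lower interval, $A-\mu=tAe^{-A}\le t$. On the upper interval, $A-\mu=w^2/(A+\frac12)\le\min\{w^2,w\}$.

For (c), we need two estimates.

First, $F=\ln w_x-m/2$ satisfies $F_x\le2$. On the lower interval, (7) gives
$$F_x=\frac1{\kappa(1-r^2)}-\frac{r^2/\tau+m}{2\kappa}=\frac12+\frac1{2\kappa(1+r)}\le\frac32 .$$
On the upper interval, (8) gives $F_x\le m_x/m\le2r^2+\tau\le2$.

Second, $m-Cx^2/t^2$ is concave in $x$. On the lower interval, (7) gives $r_x\le2$, $|m_x|\le3/\tau$, and
$$\kappa m_{xx}=(2r/\tau+r^2/\tau^2)r_x+m_x-m_x(r_x-m_x)=O(\tau^{-2}).$$
There, either $\tau\ge\frac12$ or $A\le1$, so $\tau\ge t/4$. On the upper interval, $m\tau\le tAe^{-A}\le1$, so $m_{xx}\le2r^2\tau+\tau m_x\le4$. At the junction, $m_A>0$ and $x_A$ jumps up, so $m_x$ jumps down. This proves the concavity.

Now $D_t(x)$ is proportional to $w_xe^{-w^2/(2\Delta)}$, and $(w^2/2)_x=m$ by (6). Hence
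$$\ln\frac{D_t(x+\Delta)}{D_t(x)}=F(x+\Delta)-F(x)-m(x)+\Big[\frac{m(x)+m(x+\Delta)}2-\frac1\Delta\int_x^{x+\Delta}m\Big].$$
The difference of $F$ is at most $2\Delta$. The bracket is at most $C_0\Delta^2/t^2$ by the second estimate. Since $m\ge\mu$, (c) follows. ∎

### B. Proof of Lemma 2

Fix $t$ and $b$, and condition on the $W_c$ with $c\ne b$, all exceeding $\ln t$. For some threshold $z$, link $b$ is the minimizer at $v$ when $\ln\xi(t,W_b)<z$, and at $v^{(b)}$ when $\ln\xi(t,W_b)<z+\Delta$. By Lemma 1(c),
$$\omega(t)\int_{-\infty}^{z+\Delta}D_t\le\int_{-\infty}^ze^{-\mu}D_t .$$
Multiply by $v_b$, take expectations, sum over $b$, and integrate over $t$. Lemma 1(a) gives
$$\Omega\sum_bv_bf_b(v^{(b)})\le\mathbb E\Big[\mathbf 1_{\{Y>\Delta\}}\int_\Delta^{\min\{2,Y\}}-\frac d{dt}\min_cv_c\,\xi(t,W_c)\,dt\Big].$$
The integral is at most $\min_cv_c\,\xi(\Delta,W_c)$. Evaluating at the smallest $v_c$ and using Lemma 1(b), the right side is at most $(1+C\Delta)\min_cv_c$.

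Also,
$$\Omega\ge\mathbb EY-\Delta-\mathbb E(Y-2)_+-\int_\Delta^2(1-\omega)\,dt\ge\mathbb EY-C\Delta ,$$
because $(Y-2)_+\le(e^{W_1}-1)^2$ and $1-\omega\le2\Delta+C_0\Delta^2/t^2$. By (2), $\mathbb EY\ge e^{-M\sqrt\Delta}\ge e^{-2}$. For small $\delta_0$, this gives $\Omega\ge e^{-M\sqrt\Delta-C\Delta}$, and (5) follows. ∎

### C. Proof of Theorem 1

*Upper bound.* For $\delta\le\delta_0$, use the rule (4). For $\delta>\delta_0$, use $f_b\propto1/v_b$. It satisfies (5) with $\alpha=Ke^\Delta=e^{O(\delta)}$, since $\ln K\le1/\delta_0$. Both rules are continuous and scale invariant. In both, $f_b$ is nonincreasing in $v_b$ and nondecreasing in the other entries.

For prices $y$, put $\hat v=(y_c\hat p_c)_c$ and $U_b(y)=\mathbb E_{\hat\nu}[\hat p_bf_b(\hat v^{(b)})]$. By monotonicity and scale invariance, the policy $f((y_bp_b)_b)$ has $\ell_b\le e^\delta U_b(y)$ in every $\delta$-close network. If $\sum_by_b=1$, then (5) gives
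$$0<\sum_by_bU_b(y)\le\alpha\,\mathbb E\min_by_b\hat p_b\le\alpha J_1^*(\hat\nu).$$
Let $\eta=1-e^{-\delta}$. By Brouwer's theorem, the continuous map
$$y_b\mapsto\frac\eta B+(1-\eta)\frac{y_bU_b(y)}{\sum_cy_cU_c(y)}$$
has a fixed point in $\{y:y_b\ge\eta/B,\ \sum_by_b=1\}$. At that point, $U_b\le e^\delta\alpha J_1^*(\hat\nu)$ for all $b$. By (1), the loss is at most $\ln\alpha+3\delta$.

*Lower bound.* Take $B=K$ and the *log-normal DT* $\ln\hat p=u\sim N(0,\sigma^2I_K)$. Choosing the cheapest link minimizes the total load and balances it. This policy is therefore optimal for both stages, with $J_1^*=a_\sigma/K$ and $J_2^*=a_\sigma^2/K$.

Let $\nu_b$ be the $\delta$-close network $\ln p=u+\delta\mathbf 1-\Delta e_b$. For any policy $\rho$, put $\varphi(u)=\rho(e^{u+\delta\mathbf 1})$. A Gaussian change of measure gives
$$\ell_b(\rho,\nu_b)=e^\delta\,\mathbb E\Big[\varphi_b(u)e^{u_b}\exp\Big(-\frac{\Delta u_b}{\sigma^2}-\frac{\Delta^2}{2\sigma^2}\Big)\Big]. \tag{9}$$
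Choose $\sigma^2=\Delta$. Then (9) equals $\mathbb E\varphi_b(u)$, so $\sum_b\ell_b(\rho,\nu_b)=1$ for every policy. Even with shared randomness, some $b$ thus has $\mathbb E\ell_b(\rho,\nu_b)\ge1/K$. By (1) and (2),
$$J_1^*(\nu_b)\le e^\delta a_\sigma/K\le e^{2\delta-M\sqrt{2\delta}}/K .$$
Taking the ratio proves the bound. ∎

### D. Proof of Lemma 3

The numbers $q_b=(S/(y_bp_b))^\theta$ sum to one. Direct differentiation gives
$$\partial_{y_b}S=\frac{Sq_b}{y_b}=p_bq_b^{1+1/\theta},\qquad-z^{\mathsf T}(\nabla^2S)z=(\theta+1)S\sum_{b<c}q_bq_c\Big(\frac{z_b}{y_b}-\frac{z_c}{y_c}\Big)^2 .$$
Dominated convergence gives smoothness and concavity of $h$. Part (a) follows from $\sum_bq_b=1$ and $S\le\min_by_bp_b$. Part (b) follows from $\rho_b^y\propto q_b^{1+1/\theta}$ and $\sum_bq_b^{1+1/\theta}\ge K^{-1/\theta}$. Along the coupling, $S$ changes by a factor at most $e^\delta$ and each $q_b$ by at most $e^{2\theta\delta}$. This gives (c). ∎

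### E. Proof of Theorem 2

Both lower bounds use the following observation. Suppose $\nu$ is random, and every fixed policy *succeeds*, meaning $J_1\le e^\varepsilon J_1^*$, with probability at most $P$. Replace the message by independent fair bits. They begin with the planner's message with probability $2^{-\text{length}}$, so $\mathbb E2^{-\text{length}}\le P$. By Jensen's inequality,
$$\mathbb E[\text{length}]\ge\log_2(1/P). \tag{10}$$

*Part (a).* The first claim needs no message, since Appendix C's policy suffices for $\varepsilon$ above its bound. In general, a random policy with loss below a fixed $\varepsilon'<\varepsilon$ succeeds with probability at least $1-e^{\varepsilon'-\varepsilon}$ by Markov's inequality. The planner names the first successful draw in a shared list, using an expected number of bits independent of $B$. Hence $R=0$.

For the second claim, take $B/K$ disjoint copies of the instance in Appendix C. Put each copy independently in a uniformly random state $\nu_b$. A fixed policy fails in at least one state of each copy, so $P\le(1-1/K)^{B/K}$. Now apply (10).

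For part (b), the hypotheses imply $\varepsilon\le4/X\le1$ and $\delta\le2\varepsilon$.

*Upper bound in (b).* Let $\theta=2\ln K/\varepsilon$ and $\beta=5\theta\delta\le10$. Normalize $J_1^*(\hat\nu)=1$, so that $L=J_1^*(\nu)\in[e^{-\delta},e^\delta]$. Define
$$T_b(y)=g_b(y)+1/y_b,\qquad\hat T_b(y)=\hat g_b(y)+1/y_b .$$
These maps are gradients of functions with negative definite Hessians, so they are diffeomorphisms onto their images.

Let $Q=(L,Le^{\varepsilon/2}]^B$. By Lemma 3(a), $h(y)\le L\sum_by_b$. For each $z\in Q$, the function $h(y)+\sum_b\ln y_b-z\cdot y$ therefore has an interior maximum, where $T(y)=z$. Put $G=T^{-1}(Q)$. By Lemma 3(b), $\rho^y$ succeeds for every $y\in G$.

By Lemma 3(c), $\hat T(G)$ lies in the cube $\hat Q=[e^{-\beta-\delta},e^{\beta+\delta+\varepsilon/2}]^B$, which does not depend on $\nu$. The same lemma gives
$$\operatorname{vol}\hat T(G)=\int_G|\det\nabla\hat T|\ge e^{-\beta B}\int_G|\det\nabla T|=e^{-\beta B}\operatorname{vol}Q\ge(c\varepsilon)^B .$$
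The side of $\hat Q$ is $O(\theta\delta+\varepsilon)=O(\varepsilon X)$. A uniform point of $\hat Q$ thus lies in $\hat T(G)$ with probability at least $(CX)^{-B}$.

Let the shared randomness be a list of such points. The planner sends the index $N$ of the first point $z$ in $\hat T(G)$, and the vehicles use $y=\hat T^{-1}(z)$. A standard prefix code uses $\log_2N+O(\log\log(N+2))$ bits. By Jensen's inequality, the expected length is at most $B\log_2(CX)+o(B)$.

*Lower bound in (b).* We may assume that $X$ exceeds a large absolute constant. Put $\Lambda=\log_2X$ and $\sigma=\Lambda\varepsilon/M$. Divide the MBSs into $K$ equal groups. A vehicle picks one uniform MBS $b_j$ from each group $j$ and has
$$\ln p_{b_j}=s_{b_j}-\sigma Z_j,$$
where the $Z_j$ are independent standard Gaussians. The DT has $s=0$. In the real network, the $s_b$ are independent and uniform on $[-\delta,\delta]$. Fix a policy $\rho$.

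*Step 1: Success forces balance and sensitivity.* Fix $s$ for which $\rho$ succeeds. For $b$ in group $j$, write $\mathbb E_b=K\,\mathbb E[\,\cdot\mid b_j=b]$ and $Z^*=\max_iZ_i$. Define
$$N_b=\mathbb E_b[\rho_b],\qquad\Gamma_b=\mathbb E_b[Z_j\rho_b],\qquad V_b=\mathbb E_b[(Z^*-Z_j)\rho_b]\ge0 .$$
The average of $N_b$ over $b$ is $1$. Success, (1), and (2) give
$$\mathbb E_b[e^{-\sigma Z_j}\rho_b]\le e^{\varepsilon+2\delta}a_\sigma\le e^{6\varepsilon-\sigma M}. \tag{11}$$
Averaging (11) over $b$ and applying Jensen's inequality shows that the average of $V_b$ is at most $6\varepsilon/\sigma=6M/\Lambda$.

With $z=\sqrt{2\ln K}$, we have $\Gamma_b\le zN_b+K\,\mathbb E(Z_1-z)_+\le zN_b+1$. If $N_b\ge1$, then (11) and Jensen's inequality give $\ln N_b\le6\varepsilon+\sigma\Gamma_b/N_b=O(\Lambda\varepsilon)$. Hence $N_b\le1+C\Lambda\varepsilon$ for every $b$. By Markov's inequality, for any absolute $c_0>0$, all but $O(B/\Lambda)$ MBSs satisfy
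$$|N_b-1|\le C\Lambda^2\varepsilon,\qquad V_b\le c_0M. \tag{12}$$

For suitable $c_0$ and large $X$, (12) implies $\Gamma_b\ge c_0M$. Indeed, since $0\le\rho_b\le1$, for all $z,\lambda\ge0$,
$$\Gamma_b\ge zN_b-\lambda V_b-K\,\mathbb E\big(z-Z_1-\lambda(Z^*-Z_1)\big)_+ .$$
For large $K$, take $z=M/2$ and $\lambda=1$. The last term tends to zero, because $\Pr[Z^*\le M/2]\le\exp(-K^{3/4-o(1)})$. For each of the finitely many other $K$, the last term tends to $\mathbb E(z-Z^*)_+$ as $\lambda\to\infty$, and $z-\mathbb E(z-Z^*)_+\to M$ as $z\to\infty$. Fixing large $z$ and $\lambda$, and then small $c_0$, proves the claim, since $\Lambda^2\varepsilon\le4\Lambda^2/X$ is small.

*Step 2: Decoupling the MBSs.* Draw $H$ independent sample vehicles from the real network. For $b$ in group $j$, replace the group-$j$ link of each sample by a link to $b$ with log-service time $t-\sigma Z$. Let $\tilde N_b(t)$ be $K\rho_b$ averaged over the samples and over a standard Gaussian $Z$.

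Given $s$, the variables $\tilde N_b(s_b)$ and $-\sigma\tilde N_b'(s_b)$ have means $N_b$ and $\Gamma_b$, and variances at most $K^2/H$. Call $t\in[-\delta,\delta]$ *good for $b$* if
$$|\tilde N_b(t)-1|\le2C\Lambda^2\varepsilon,\qquad-\sigma\tilde N_b'(t)\ge c_0M/2 .$$
Take $H=\lceil K^2\Lambda/\varepsilon^2\rceil$, which does not depend on $B$. By Chebyshev's inequality, each estimate errs by more than $\varepsilon$ with probability at most $1/\Lambda$. So for every successful $s$, with probability at least $1/2$ over the samples, $s_b$ is good for all but $O(B/\Lambda)$ MBSs.

*Step 3: Counting.* The function $\tilde N_b$ is the convolution of a nonnegative function with a Gaussian. Unless it vanishes, $\ln\tilde N_b(t)+t^2/(2\sigma^2)$ is therefore convex. If $t'<t$ are both good, then throughout $[t',t]$,
$$(\ln\tilde N_b)'\le-\frac{c_0M}{4\sigma}+\frac{2\delta}{\sigma^2}\le-\frac{c_0M}{8\sigma},$$
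because $\delta/(\sigma M)\le2/\Lambda$. Hence $t-t'=O(\Lambda^2\varepsilon\sigma/M)$. The good set occupies a fraction at most $C\Lambda^3/X$ of $[-\delta,\delta]$.

Condition on the samples. They determine all the good sets, and the shifts of the at least $B-HK$ MBSs that they do not touch remain independent and uniform. A union bound over the exceptional MBSs gives
$$P\le2\cdot2^B\,(C\Lambda^3/X)^{B-CB/\Lambda-HK}.$$
By (10), letting $B\to\infty$ gives $R\ge\Lambda-3\log_2\Lambda-O(1)$. ∎

### F. Proof of Theorem 3

*Upper bound in (a).* Let $\theta=2\ln K/(\delta\ln K)^{2/3}$, so that $\theta\ge1$ and $\theta\delta\le2$. Delete the MBSs that are used with probability zero. Extend $\hat h$ continuously to $y\ge0$, and maximize $\hat h(y)-\|y\|_2^2/2$.

The maximizer is interior. Otherwise, raising all zero prices to a small $\eta$ would gain a positive multiple of $\eta$ at a cost of order $\eta^2$. Thus $y=\hat g(y)$ and $\hat h(y)=\|y\|_2^2$.

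By Lemma 3, $e^{-\delta}\|y\|_2^2\le h(y)\le\|y\|_2\sqrt{J_2^*(\nu)}$, so $\|y\|_2^2\le e^{2\delta}J_2^*(\nu)$. Moreover,
$$\|g\|_2^2=2h(y)-\|y\|_2^2+\|g-y\|_2^2\le\big(1+O(\delta+\theta^2\delta^2)\big)\|y\|_2^2 .$$
By Lemma 3(b), the loss of $\rho^y$ is at most $2\ln K/\theta+O(\delta+\theta^2\delta^2)=O((\delta\ln K)^{2/3})$.

*A common estimate.* Use the log-normal DT of Appendix C with $\sigma=\gamma/M$, where $8\delta\le\gamma\le\gamma_0$ and $\gamma_0$ is a small absolute constant. Let $\varphi$ be any random probability vector, jointly distributed with $u$. Put $\bar\lambda=\mathbb E\sum_b\varphi_be^{u_b}$, so that $\bar\lambda\ge a_\sigma$. Then
$$\bar\lambda\le e^{\gamma/2}a_\sigma\quad\Longrightarrow\quad\bar\lambda\le1\ \text{ and }\ \mathbb E\sum_b\varphi_bu_be^{u_b}\le-\gamma/4. \tag{13}$$
Indeed, (2) gives $\bar\lambda-1\le-\gamma/2+O(\gamma^2)$. Also $xe^x\le e^x-1+x^2e^{|x|}$, and $\mathbb E\max_bu_b^2e^{|u_b|}=O(\gamma^2)$ by Gaussian concentration.

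*Lower bound in (a).* Suppose a policy has Stage-II loss at most $\gamma/2$. Let $\ln p=u+s$, where the $s_b$ are independent with density $\delta^{-1}\cos^2(\pi s_b/(2\delta))$ on $[-\delta,\delta]$. This density has Fisher information $\pi^2/\delta^2$.

Put $\lambda_b(s)=K\,\mathbb E_u[\rho_be^{u_b}]=Ke^{-s_b}\ell_b$. Let $\langle\cdot\rangle$ average over $b$, $s$, and the shared randomness. By (1),
$$\langle\lambda^2\rangle\le e^{\gamma/2+4\delta}a_\sigma^2\le e^\gamma a_\sigma^2 .$$
So (13) applies with $\bar\lambda=\langle\lambda\rangle$, and $\langle(\lambda-\bar\lambda)^2\rangle\le2\gamma$. Differentiating the Gaussian density gives
$$\partial_{s_b}\lambda_b=K\,\mathbb E_u\big[\rho_be^{u_b}(u_b/\sigma^2-1)\big],\qquad\text{so}\qquad\langle\partial_{s_b}\lambda_b\rangle\le-\frac{M^2}{4\gamma}.$$
Integration by parts in $s_b$ and the Cauchy–Schwarz inequality now give
$$\frac{M^2}{4\gamma}\le\frac\pi\delta\sqrt{2\gamma}.$$
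This fails for $\gamma=c(\delta M^2)^{2/3}$ with $c$ small. That choice satisfies $8\delta\le\gamma\le\gamma_0$ when $\delta$ is below an absolute constant, and then $\mathcal E_2\ge\gamma/2$. Larger $\delta$ are covered by monotonicity of $\mathcal E_2$ in $\delta$.

*Part (b).* Take $\gamma=2\varepsilon$ and $\varepsilon_0=\gamma_0/2$. Choosing the cheapest link is optimal for both stages on this DT. Given a policy with Stage-II loss at most $\varepsilon$, define $\varphi$ as in (9). Its guarantee in the network $\ln p=u+\delta\mathbf 1$ gives $\bar\lambda\le e^{\varepsilon/2}a_\sigma$, so (13) applies.

Sum (9) over $b$ and apply Jensen's inequality with the weights $\varphi_be^{u_b}/\bar\lambda$. This gives
$$\sum_b\mathbb E\,\ell_b(\rho,\nu_b)\ge e^\delta a_\sigma\exp\Big(\frac\Delta{\sigma^2}\Big(\frac\gamma4-\delta\Big)\Big)\ge e^\delta a_\sigma\exp\Big(\frac{\delta M^2}{8\varepsilon}\Big).$$
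Since $J_1^*(\nu_b)\le e^\delta a_\sigma/K$, some $\nu_b$ forces the claimed Stage-I loss. ∎
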